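# HeRZO: Hebbian Covariance Determines a Pretrained Network up to Gaussian Noise and Removes the Width from Zeroth-order Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward activations are increasingly used to guide zeroth-order fine-tuning, but existing guarantees either assume that the guidance is aligned with the gradient or retain a factor of the layer width. We determine what these activations reveal about a pretrained network. Suppose a network has been trained to approximate stationarity with weight decay, with or without Langevin noise. We prove that its weights equal the regression of each layer's outputs on its inputs, computed from $k$ unlabeled examples, plus independent Gaussian noise. The Euclidean error over all parameters is at most $(\alpha+\sigma/\sqrt k)/\lambda$, where $\alpha$ measures stationarity, $\sigma^2$ is the gradient variance, and $\lambda$ is the weight decay. The result covers transformers, and its dependence on $k$ is sharp. It has two consequences for deep fully connected networks in the feature-learning scaling. First, these Hebbian statistics give the Bayes-optimal forward-only estimate of every downstream gradient, up to a comparable error. Second, a method with two loss evaluations per step finds stationary points of the noise-averaged fine-tuning loss at a cost independent of width. Without activations, the cost is at least linear in the width.

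## 1 Introduction

Zeroth-order (ZO) methods fine-tune a network from loss values, avoiding the backward pass and the activations it stores (Malladi et al., 2023). They pay for this in variance. An isotropic perturbation of $d$ parameters inflates the second moment of the gradient estimate by a factor of order $d$.

Forward activations remove part of this factor. Recent methods concentrate a layer's perturbation on the span of its inputs (Lin et al., 2026; Hübotter et al., 2026). The output side remains unguided, so a factor of the width $n$ survives. HiZO (Anonymous, 2027) proposes a statistic that involves both sides: the Hebbian input–output covariance $W\Sigma$. Its convergence theorem assumes that this statistic is aligned with the gradient, and the assumption is verified only in special one-layer models. Experiments suggest that gradients of trained deep networks do lie near activation subspaces, but the explanations set aside the random part of the weights (Singhal et al., 2023; Kang et al., 2026). Appendix A discusses this work further.

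These results leave a basic question open:

*How much does Hebbian covariance know about a deep pretrained network, and is it enough to remove the width from the cost of ZO fine-tuning?*

We show that it knows everything except independent Gaussian noise. Weight decay erases structure in directions where the pretraining gradient is small, and a few random examples span the directions where it is large. This leads to **Hebbian Regression Zeroth-order Optimization (HeRZO)**, which recovers the structured part of the weights from activations and averages over the rest.

The paper makes three contributions:

- We prove that pretrained weights are a Hebbian regression plus independent Gaussian noise. Neither the parameter count nor the size of the pretraining set enters the bound (Theorem 1). No convexity, mixing, or low-rank assumption is needed.
- We identify the best gradient estimate available to any forward-only method, and show that the remainder cannot be recovered with $o(n)$ passes (Theorem 2).
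- We give a convergence guarantee in which the dimension factor is the number of outputs plus the number of calibration examples, with no alignment or curvature assumption (Theorem 3). Methods that observe only losses need $\Omega(n)$ queries (Proposition 2).

## 2 Methods

### 2.1 Hebbian Regression

**Networks and transcripts.** Let $\theta=(W_1,\dots,W_L)\in\mathbb R^d$. Unsubscripted norms are Euclidean or Frobenius. A network is a differentiable program that accesses $\theta$ only through products $W_lx$. This includes convolution, attention, and weight sharing; a bias is a matrix applied to the constant $1$. For a per-example loss $f(\theta;z)$, the chain rule gives

$$\nabla_{W_l}f(\theta;z)=\sum \delta\,x^\top. \tag{1}$$

The sum runs over the products $y=W_lx$ in the forward pass on $z$, and $\delta=\partial f/\partial y$.

A *transcript* $\mathcal T$ records a bounded number of products $W_lx$. Each is chosen measurably from earlier results and from side randomness independent of $\theta$. The side randomness, such as examples, labels, and perturbations, is part of the record. Forward passes at $\theta+Z$ for known $Z$ have this form, as do directional derivatives. Thus everything that MeZO, AGZO, or HiZO observes is contained in a transcript.

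A transcript is *$k$-calibrated* if it begins with forward passes on $k$ independent inputs from the pretraining distribution. Their labels are not needed.

**From covariance to regression.** Summing over the recorded products, define

$$\Sigma_l=\sum xx^\top,\qquad B_l=\sum (W_lx)x^\top=W_l\Sigma_l,\qquad M_l=B_l\Sigma_l^{+}. \tag{2}$$

Here $B_l$ is the signed, uncentered form of HiZO's statistic. We call $M=(M_l)_l$ the *Hebbian regression*. If $P_l=\Sigma_l\Sigma_l^+$ projects onto the recorded inputs, then $M_l=W_lP_l$. Write

$$\Pi Z=\big(Z_l(I-P_l)\big)_l,\qquad\text{so that}\qquad \theta=M+\Pi\theta .$$

The orthogonal projector $\Pi$ selects the weights that the transcript has not read.

### 2.2 HeRZO

We define the optimizer for fully connected networks with $L\ge2$ layers, hidden width $n$, and $m$ outputs:

$$y_l=W_lx_l,\qquad x_{l+1}=n^{-1/2}\phi(\sqrt n\,y_l),\qquad D_l=\operatorname{diag}\phi'(\sqrt n\,y_l). \tag{3}$$

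With initial weights of variance $1/n$, this is the feature-learning scaling, normalized so that activation vectors have norm $O(1)$. The errors $\delta_l=\partial f/\partial y_l$ satisfy $\delta_l=D_lW_{l+1}^\top\delta_{l+1}$.

**The noise-averaged objective.** HeRZO computes $M$ and $\Pi$ once, from $k$ calibration passes. Let $\tau\ge0$ be the noise level of pretraining, defined in Section 3.1, and let $F=\mathbb E_zf(\cdot\,;z)$ be any downstream loss. For a penalty $\kappa>0$, HeRZO optimizes an unrestricted update $\Delta\in\mathbb R^d$ under

$$H(\Delta)=\bar F(\Delta)+\tfrac\kappa2\|\Delta\|^2,\qquad \bar F(\Delta)=\mathbb E_{G\sim\mathcal N(0,I_d)}\,F(M+\Delta+\tau\Pi G). \tag{4}$$

**The estimator.** Draw an example $z$, a fresh $G$, and independent standard Gaussian vectors $\zeta_2,\dots,\zeta_L$. Run the network with weights $A=M+\Delta+\tau\Pi G$ twice, adding $\pm h\zeta_l$ to $y_l$. As in HiZO's analysis, we work in the directional-derivative limit $h\to0$. The two-sided difference is then

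$$s=\sum_{l\ge2}\delta_l^\top\zeta_l .$$

Let $x_l,y_l$ be the unperturbed activations, and put $x_l^\perp=(I-P_l)x_l$. One Hebbian outer product adds the current example to the regression:

$$\widehat A_l=M_l+\Delta_l+\frac{\big(y_l-(M_l+\Delta_l)x_l\big)(x_l^\perp)^\top}{\|x_l^\perp\|^2}. \tag{5}$$

The fraction is zero when $x_l^\perp=0$. The gradient estimate is

$$\widehat g_l=s\,D_l\widehat A_{l+1}^\top\zeta_{l+1}\,x_l^\top\quad(l<L),\qquad \widehat g_L=s\,\zeta_Lx_L^\top. \tag{6}$$

The only error information in (6) is the scalar $s$. Each $\widehat g_l$ involves two adjacent layers, so a third forward sweep forms the whole estimate without a backward pass. The variables $G$ and $\zeta$ can be regenerated from seeds. Algorithm 1 in Appendix B gives the outer loop.

## 3 Theoretical Analysis

### 3.1 Hebbian Covariance Determines the Weights

Let $F_0=\mathbb E_zf_0(\cdot\,;z)$ be the pretraining loss, with $\nabla F_0=\mathbb E_z\nabla f_0$. The pretrained weights $\theta$ may be random. Define

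$$\sigma^2=\mathbb E\|\nabla f_0(\theta;z)-\nabla F_0(\theta)\|^2 .$$

**Assumption 1 (Approximate stationarity).** *For some $\lambda>0$ and $\tau,\alpha\ge0$,*

$$\mathbb E\|r(\theta)\|^2\le\alpha^2,\qquad r=\nabla F_0+\lambda\theta+\lambda\tau^2\nabla\log p. \tag{7}$$

*If $\tau>0$, then $p$ is the density of $\theta$, assumed positive and $C^1$. If $\tau=0$, the last term is omitted.*

For $\tau=0$, this says that training has nearly reached a stationary point of the loss with weight decay. For $\tau>0$, noisy training produces it at most times.

**Proposition 1 (Noisy pretraining is stationary).** *Let $\tau>0$, let the pretraining set be finite, and let $f_0$ be smooth with values in $[0,1]$. Start from $\mathcal N(0,\tau^2I_d)$ and run*

$$d\theta_t=-(\nabla F_0(\theta_t)+\lambda\theta_t)\,dt+\sqrt{2\lambda}\,\tau\,d\mathsf B_t,$$

*where $\mathsf B$ is a Brownian motion. Then $\theta_t$ satisfies Assumption 1 with a parameter $\alpha_t$ such that $\int_0^\infty\alpha_t^2\,dt\le1$.*

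Thus $\alpha_t\le\alpha$ outside a set of times of length at most $\alpha^{-2}$. The process need not be close to equilibrium.

**Theorem 1 (Hebbian regression plus noise).** *Under Assumption 1, let $\mathcal T$ be any $k$-calibrated transcript of any network. On an extended probability space there is $G\sim\mathcal N(0,I_d)$, independent of $\mathcal T$, such that*

$$\Big(\mathbb E\,\|\theta-M-\tau\Pi G\|^2\Big)^{1/2}\le\varepsilon:=\frac{\alpha+\sigma/\sqrt k}{\lambda}. \tag{8}$$

The error is summed over all parameters. In the scaling (3) with $\tau=n^{-1/2}$, each hidden matrix has norm of order $\sqrt n$, while $\varepsilon$ can be made arbitrarily small with $k$ independent of $n$. Because (8) concerns the weights, it also controls the network on inputs and tasks unrelated to pretraining.

**Why the dimension disappears.** By (1), $\Pi$ annihilates the gradient of every calibration example. Their average estimates $\nabla F_0$ to within $\sigma/\sqrt k$, so the loss exerts almost no force on the unread weights. Stationarity leaves these weights balancing only decay and noise, whose equilibrium is Gaussian. The logarithmic Sobolev and transport inequalities turn this approximate balance into a distance bound, and neither depends on dimension. Appendix C gives the proof.

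### 3.2 What Forward Passes Know about the Gradient

From here on we use the architecture (3). Let $b(\theta)=1+\max_l\|W_l\|_{\rm op}$.

**Assumption 2 (Scaling).** *Inputs have norm at most one, the input and output dimensions are at most $n$, and $\tau\le n^{-1/2}$. The activation $\phi$ is smooth and 1-Lipschitz, with $|\phi(0)|\le1$. Per-example losses are smooth 1-Lipschitz functions of $y_L$ with values in $[0,1]$. For some $b_0$ and all $v\ge0$,*

$$\Pr\big(b(\theta)>b_0+v\big)\le Le^{-nv^2/2}. \tag{9}$$

The process in Proposition 1 satisfies (9) at all times with $b_0=3+\sqrt{2/\lambda}$. Assumption 2 also bounds $\sigma$ independently of width (Appendix D).

**Theorem 2 (The best forward-only gradient).** *Let Assumptions 1 and 2 hold. Suppose a $k$-calibrated transcript $\mathcal T$ determines an update $\Delta$ with $\|\Delta\|\le R$ and contains a forward pass of $\theta+\Delta$ on a downstream example $z$.*

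*(i) For a constant $C=C(L,b_0,R)$,*

$$\mathbb E\,\Big\|\,\mathbb E\big[\nabla f(\theta+\Delta;z)\mid\mathcal T\big]-\nabla f(M+\Delta;z)\Big\|\le C\varepsilon. \tag{10}$$

*(ii) Suppose $\mathcal T$ contains at most $q\le n$ products with $W_l$, where $l\ge2$. Let $u=\delta_l/\|\delta_l\|$, or a fixed unit vector if $\delta_l=0$. Every estimate of $W_l^\top u$ from $\mathcal T$ and $u$ has root-mean-square error at least $\tau\sqrt{n-q}-\varepsilon$.*

**Interpretation.** The conditional expectation in (10) is the least-squares optimal estimate of the gradient. It is therefore obtained, up to $C\varepsilon$, by replacing every weight matrix with its Hebbian regression. This holds for every downstream task and along every forward-only trajectory in the ball of radius $R$.

Part (ii) describes what is left. For $\tau=n^{-1/2}$ and $q=o(n)$, the error is at least $1-\varepsilon-o(1)$, whereas $\|W_l^\top u\|=O(1)$. A constant fraction of the backpropagated signal is inaccessible. This is why (4) averages over it.

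### 3.3 Convergence without an Alignment Assumption

The curvature of the loss in the scaling (3) can grow with width, so we use Goldstein's notion of stationarity. Let $\mathcal G_\rho(\Delta)$ be the smallest norm of a convex combination of gradients $\nabla H(w)$ with $\|w-\Delta\|\le\rho$. Call $\Delta$ *$(\rho,\nu)$-stationary* if $\mathcal G_\rho(\Delta)\le\nu$.

**Theorem 3 (Width-independent fine-tuning).** *Let Assumptions 1 and 2 hold, and let $\rho,\nu\in(0,1]$. There is $C=C(L,b_0,\kappa)$ such that Algorithm 1 uses $k$ calibration passes and at most*

$$\frac{C\,(m+k)}{\rho\,\nu^3} \tag{11}$$

*further forward passes. With probability at least $0.8-Le^{-n/2}$, its output $\Delta$ is $(\rho,\nu)$-stationary for $H$. The update also transfers to the original weights:*

$$\mathbb E\,\big|F(\theta+\Delta)-\bar F(\Delta)\big|\le C(\varepsilon+\tau). \tag{12}$$

For $\tau=0$ there is no averaging. The weights $M+\Delta$ are then $(\rho,\nu+\kappa\|\theta-M\|)$-stationary for the true objective $\theta'\mapsto F(\theta')+\frac\kappa2\|\theta'-\theta\|^2$, and $\mathbb E\|\theta-M\|^2\le\varepsilon^2$.

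For comparison, the black-box bound for Lipschitz objectives is $O(d/(\rho\nu^3))$ (Kornowski & Shamir, 2024). Guidance from a layer's inputs reduces the variance factor from $d$ to order $n$ at fixed depth. Neither factor appears in (11).

**Why the factor is $m+k$.** The second moment of (6) is governed by $m+\sum_l\|\widehat A_l\|^2$. Using the full matrix $A_l$ would contribute about $\tau^2n^2$, which equals $n$ at the standard noise level. The matrix $\widehat A_l$ instead consists of $\Delta_l$ and a term of rank at most $k+1$. The omitted part has conditional mean zero, so $\widehat g$ is an unbiased estimate of $\nabla\bar F$. Theorem 1 is what makes $\bar F$ a faithful substitute for the loss of the original network. Appendix E gives the proofs of Theorems 2 and 3.

### 3.4 Sharpness and Other Optimizers

**Proposition 2 (Lower bounds).**

*(i) For every $k$ and $\lambda$, there is a distribution over pretraining problems with $\alpha=\tau=0$ on which every reconstruction of $\theta$ from the $k$ calibration passes has root-mean-square error at least $\varepsilon/2$.*

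*(ii) There are absolute constants $\rho,\nu>0$ and, for every $n$, an instance of Theorem 3 with $L=2$, $m=k=\kappa=1$, $b_0=2$, and $\varepsilon=\tau=0$ with the following property. Any method that sees only losses and directional derivatives at chosen points $\theta+\Delta$ needs at least $3n/16-1$ queries to find a $(\rho,\nu)$-stationary update with probability $1/2$.*

A weaker conclusion survives without weight decay, noise, or stationarity. It uses statistics collected as in HiZO, on downstream inputs during a perturbed pass.

**Proposition 3 (Any training algorithm).** *Take the architecture of Assumption 2 with $\tau=n^{-1/2}$. Suppose $\|\theta-\theta_{\rm init}\|\le R$, where $\theta_{\rm init}\sim\mathcal N(0,\tau^2I_d)$. Put $\omega=k^{-1/8}$ and $\theta^\omega=\sqrt{1-\omega^2}\,\theta+\omega\tau G_0$. Compute $M,\Pi$ from passes of $\theta^\omega$ on $k$ independent inputs from any distribution $\mathcal P$ on the unit ball. If $G_0,G'$ are fresh standard Gaussians and $x\sim\mathcal P$ is a fresh input, then*

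$$\mathbb E\,\big\|y_L(\theta;x)-y_L(M+\tau\Pi G';x)\big\|\le C(L,R)\big(k^{-1/8}+\sqrt{m/n}\big).$$

The stationarity guarantee of Theorem 3 uses only Assumption 2, so it applies to this reconstruction as well. Appendix F proves both propositions.

## 4 Conclusions and Discussion

After training with weight decay, the Hebbian statistics of a few unlabeled examples determine a network up to independent Gaussian noise. They give essentially the best gradient estimate that forward passes can provide, and they support ZO fine-tuning at a cost independent of width.

The results have several limits. Theorem 1 covers general architectures, but Theorems 2 and 3 are proved for fully connected networks, with constants that grow at least exponentially in depth. For $\tau>0$, stationarity concerns the noise-averaged loss, and backpropagation may still find descent directions that depend on the noise. Assumption 1 does not describe the fixed points of AdamW, and Proposition 3 recovers only predictions. Whether $\sigma/\lambda$ is small enough for these bounds to matter in current language models is an empirical question.

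## Reproducibility Statement

The paper contains no experiments. Appendices C–F contain the proofs and state the external results they use.

# Appendix

## A Related Work

### A.1 Activation-guided Zeroth-order Optimization

AGZO, ZO-Act, and AIM-ZO build search subspaces from activations (Lin et al., 2026; Dong et al., 2026; Xie et al., 2026). For a layer with $n$ outputs, AGZO's exact formula gives an expected gradient cosine of order at most $n^{-1/2}$. The spectral estimators of Hübotter et al. (2026) reduce to node perturbation on one example, and so also retain the width. Malladi et al. (2023) obtain rates free of $d$ by assuming that the Hessian has small effective rank. We make no such assumption.

Singhal et al. (2023) and Kang et al. (2026) note that SGD writes past activations into the rows of the next weight matrix. Their arguments omit the initial weights and use activations from the whole training history. Theorem 1 keeps the random component and uses a fixed number of current activations. Passing a random vector through the next layer's transpose, as in (6), is an idea of Singhal et al. We measure the loss response before that transpose, which avoids their bias, and use the Hebbian regression to control variance. Recovering weights from input–output correlations is the weight-mirror principle of Akrout et al. (2019). The outer loop of Algorithm 1 is due to Cutkosky et al. (2023).

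### A.2 The Structure of Trained Weights

Guth et al. (2024) model trained layers as Gaussian random features with learned covariances and test this model empirically. Koplow et al. (2025) relate weight decay near stationarity to Hebbian-like learning signals. It is also well known that, under a Gaussian prior, weights orthogonal to *all* training activations retain their prior law. That fact becomes vacuous once the activations span the layer.

The closest mathematical precedent is Zahm et al. (2022), who use a logarithmic Sobolev inequality to replace a posterior by its prior outside a fixed subspace. Eldan (2018) obtains related decompositions from low gradient complexity. In a deep network the relevant subspace depends on the weights themselves. We handle this dependence by adaptive Gaussian conditioning, as used by Bayati & Montanari (2011), and bound the remaining gradient by Maurey's sampling argument (Pisier, 1981). The stationarity notion (7) and the time averaging in Proposition 1 follow Balasubramanian et al. (2022).

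## B Algorithm for HeRZO

Set $R=10/\sqrt\kappa$ and $\nu_0=\nu/50$, and let $V$ be the constant in Lemma 2. Define

$$K=\lceil V/\nu_0^2\rceil,\qquad J=\lceil 1/(\rho\nu_0)\rceil,\qquad \eta=\frac{\rho}{K\sqrt{VK}} .$$

**Algorithm 1 (HeRZO).**

1. Compute $M$ and $\Pi$ from $k$ calibration passes. Set $\Delta=0$.
2. For $j=0,\dots,J-1$:
   - Set $\Delta^j=\Delta$ and $u_1=0$. If $\|\Delta^j\|>R$, stop and return $0$.
   - For $i=1,\dots,K$:
     - Draw $t_i$ uniformly from $[0,1]$ and put $w_i=\Delta+t_iu_i$.
     - Compute $g_i=\widehat g(w_i)+\kappa w_i$ from (6), using fresh randomness.
     - Set $\Delta\leftarrow\Delta+u_i$.
     - Let $u_{i+1}$ be the projection of $u_i-\eta g_i$ onto the ball of radius $\rho/K$.
3. Return $\Delta^j$ for a uniformly random $j\in\{0,\dots,J-1\}$.

## C Proof of the Structure Theorem

For $\tau>0$, write $\gamma=\mathcal N(0,\tau^2I_d)$.

**Lemma 1 (Unread Gaussian weights).** *If $\theta\sim\gamma$, its conditional law given any transcript is $\gamma_{\mathcal T}=\mathcal N(M,\tau^2\Pi)$. If $\theta$ has density $\psi$ with respect to $\gamma$, its conditional law $\mu_{\mathcal T}$ has density proportional to $\psi$ with respect to $\gamma_{\mathcal T}$.*

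*Proof.* Condition on the side randomness and induct on the number of products. Initially $M=0$ and $\Pi=I$. Given the past, the next pair $(l,x)$ is fixed, and $W_lx=M_lx+W_l(I-P_l)x$.

If $(I-P_l)x=0$, nothing is revealed. Otherwise let $e$ be the unit vector in that direction. The product reveals exactly $W_le$. Under the current Gaussian law, $W_le$ is independent of $W_l(I-P_l-ee^\top)$ and of the other layers. The new conditional law therefore has the stated form, with $P_l+ee^\top$ in place of $P_l$. The second claim is Bayes' formula. □

We use two inequalities for a Gaussian law $\gamma'$ with covariance $\tau^2I$ on a Euclidean affine space. For every probability law $\mu'$, the quadratic Wasserstein distance satisfies (Talagrand, 1996)

$$\mathsf W_2^2(\mu',\gamma')\le2\tau^2\,\mathrm{KL}(\mu'\|\gamma'). \tag{13}$$

If $\mu'$ has a positive $C^1$ density with respect to $\gamma'$, then (Gross, 1975)

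$$\mathrm{KL}(\mu'\|\gamma')\le\frac{\tau^2}{2}\int\Big\|\nabla\log\frac{d\mu'}{d\gamma'}\Big\|^2d\mu'. \tag{14}$$

*Proof of Theorem 1.* Let $z_1,\dots,z_k$ be the calibration examples, including their unused labels. By (1), $\Pi\nabla f_0(\theta;z_i)=0$ for every $i$. Hence, pointwise,

$$\|\Pi\nabla F_0(\theta)\|\le\Big\|\nabla F_0(\theta)-\frac1k\sum_{i=1}^k\nabla f_0(\theta;z_i)\Big\| .$$

The right side does not involve $\Pi$. Given $\theta$, the summands are independent with mean $\nabla F_0(\theta)$, so

$$\mathbb E\|\Pi\nabla F_0(\theta)\|^2\le\sigma^2/k .$$

Together with (7) and the triangle inequality in $L^2$, this gives

$$\mathbb E\|\Pi(r-\nabla F_0)\|^2\le\lambda^2\varepsilon^2. \tag{15}$$

If $\tau=0$, then $\Pi(r-\nabla F_0)=\lambda\Pi\theta=\lambda(\theta-M)$, and the theorem follows.

Let $\tau>0$, and let $\psi$ be the density of $\theta$ with respect to $\gamma$. Since $\tau^2\nabla\log\psi=\tau^2\nabla\log p+\theta$,

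$$r-\nabla F_0=\lambda\tau^2\nabla\log\psi .$$

By Lemma 1, $\mu_{\mathcal T}$ and $\gamma_{\mathcal T}$ live on the affine space $M+\operatorname{range}\Pi$. Within that space, the gradient of their log density ratio is $\Pi\nabla\log\psi$. Apply (13) and (14) there, and average over $\mathcal T$:

$$\mathbb E\,\mathsf W_2^2(\mu_{\mathcal T},\gamma_{\mathcal T})\le\tau^4\,\mathbb E\|\Pi\nabla\log\psi(\theta)\|^2\le\varepsilon^2 .$$

The last step is (15).

Optimal couplings can be chosen measurably in $\mathcal T$ (Villani, 2009, Corollary 5.22). We obtain $\theta^*$ with conditional law $\gamma_{\mathcal T}$ and $\mathbb E\|\theta-\theta^*\|^2\le\varepsilon^2$. For a fresh standard Gaussian $G''$, set

$$G=(\theta^*-M)/\tau+(I-\Pi)G''.$$

Given $\mathcal T$, this vector is standard Gaussian, so it is independent of $\mathcal T$. Finally, $\theta^*=M+\tau\Pi G$. □

## D Pretraining Dynamics and Norm Bounds

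We use standard facts about reversible diffusions (Bakry et al., 2014, Sections 3.2 and 5.2). Let $U$ be smooth and let $\pi\propto e^{-\beta U}$ be a probability law. The diffusion with drift $-\nabla U$ and noise $\sqrt{2/\beta}$ does not explode. If its initial density $h_0$ with respect to $\pi$ lies between two positive constants, then its density $h_t$ is smooth for $t>0$ and obeys the same bounds. Its law $\mu_t$ satisfies

$$\frac{d}{dt}\mathrm{KL}(\mu_t\|\pi)=-\beta^{-1}\int\|\nabla\log h_t\|^2\,d\mu_t .$$

*Proof of Proposition 1.* Take $U=F_0+\frac\lambda2\|\theta\|^2$ and $\beta=1/(\lambda\tau^2)$. Then $\pi=Z^{-1}e^{-\beta F_0}\gamma$ with $Z\le1$, and $h_0=Ze^{\beta F_0}\in[Z,Ze^\beta]$. The residual (7) at time $t$ is $r=\beta^{-1}\nabla\log h_t$. Therefore

$$\int_0^\infty\mathbb E\|r(\theta_t)\|^2\,dt\le\beta^{-1}\mathrm{KL}(\gamma\|\pi)\le1. \qquad\square$$

**Operator norms.** The same bounds give $d\mu_t/d\gamma\le e^\beta$. For $\tau\le n^{-1/2}$, the usual Gaussian matrix bound is $\gamma(\|W_l\|_{\rm op}>2+u)\le e^{-u^2/(2\tau^2)}$. Taking $u=\sqrt{2/\lambda}+v$ yields

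$$\mu_t\big(b>3+\sqrt{2/\lambda}+v\big)\le L\,e^{(1/\lambda-u^2/2)/\tau^2}\le Le^{-nv^2/2},$$

which is (9).

**Activations and gradients.** Under Assumption 2, $\|x_{l+1}\|\le1+\|y_l\|$ and $\|D_l\|_{\rm op}\le1$. At any weights, induction gives

$$\|x_l\|\le b^{\,l-1},\qquad\|\delta_l\|\le b^{\,L-l},\qquad\|\nabla f\|\le\sqrt L\,b^{\,L-1}. \tag{16}$$

In particular, $\sigma^2\le L\,\mathbb E\,b(\theta)^{2L-2}$.

By (9), every moment of $b(\theta)$ is bounded independently of $n$. The same holds for $\max_l\tau\|G_l\|_{\rm op}$. Since $\|M_l\|_{\rm op}\le\|W_l\|_{\rm op}$, it also holds for $b(\theta+\Delta)$ and $b(M+\Delta+\tau\Pi G)$ whenever $\|\Delta\|$ is bounded.

## E Gradient Information and Convergence

### E.1 Proof of Theorem 2

Let $\theta^*=M+\tau\Pi G$ be given by Theorem 1.

*(i)* The weights $\theta+\Delta$, $\theta^*+\Delta$, and $M+\Delta$ agree on all recorded inputs. On $z$ they therefore produce the same $x_l$, $D_l$, and $\delta_L$, all determined by $\mathcal T$. For each of these three choices of weights $A$,

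$$\nabla_{W_l}f(A;z)=D_lA_{l+1}^\top\cdots D_{L-1}A_L^\top\,\delta_L\,x_l^\top. \tag{17}$$

This is affine in each $A_j$ separately. Given $\mathcal T$, the layers of $\theta^*$ are independent with means $M_j$, so

$$\mathbb E[\nabla f(\theta^*+\Delta;z)\mid\mathcal T]=\nabla f(M+\Delta;z).$$

Let $\tilde b=\max\{b(\theta+\Delta),b(\theta^*+\Delta)\}$. Replacing the factors in (17) one at a time gives

$$\|\nabla f(\theta+\Delta;z)-\nabla f(\theta^*+\Delta;z)\|\le L^2\tilde b^{\,L}\|\theta-\theta^*\| .$$

Conditional Jensen, Cauchy–Schwarz, and (8) prove (10).

*(ii)* Extend the transcript by reading every matrix except $W_l$ on a basis. The extended transcript determines $u$, because $\delta_l$ depends on $W_l$ only through the recorded output. It is still $k$-calibrated and has the same $P_l$. Applying Theorem 1 to it gives

$$W_l^\top u=M_l^\top u+\tau(I-P_l)G_l^\top u+e,\qquad\mathbb E\|e\|^2\le\varepsilon^2 .$$

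Given the extended transcript, the middle term is centered and has second moment at least $\tau^2(n-q)$. Every estimate is therefore at $L^2$ distance at least $\tau\sqrt{n-q}$ from the sum of the first two terms. The triangle inequality completes the proof. □

### E.2 Moments of the Estimator

Condition on the calibration transcript and suppose that $b(M)\le b_0+1$. By (9), this event has probability at least $1-Le^{-n/2}$. The bounds (16) justify differentiating (4) under the expectation, so $H$ is $C^1$.

**Lemma 2.** *For every $w$, $\mathbb E\,\widehat g(w)=\nabla\bar F(w)$. For $\|w\|\le R+1$,*

$$\mathbb E\|\widehat g(w)+\kappa w\|^2\le V:=C(L,b_0,\kappa)\,(m+k),$$

*where we take $V\ge1$.*

*Proof.* Averaging over $\zeta$ replaces $s\zeta_l$ by $\delta_l$. This proves unbiasedness for layer $L$. For $l<L$, the resulting expression differs from $\nabla_{W_l}f(A;z)$ by

$$D_l\,(A_{l+1}-\widehat A_{l+1})^\top\delta_{l+1}\,x_l^\top. \tag{18}$$

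Let $e=x_{l+1}^\perp/\|x_{l+1}^\perp\|$, or $e=0$ if the denominator vanishes. By (5),

$$A_{l+1}-\widehat A_{l+1}=\tau G_{l+1}(I-P_{l+1}-ee^\top).$$

Condition on $z$ and on all $G_j$ with $j\ne l+1$, which fixes $e$. Then condition on $G_{l+1}e$. This fixes $D_l$, $x_l$, and $\delta_{l+1}$, while $A_{l+1}-\widehat A_{l+1}$ remains centered. Hence (18) has mean zero.

For the second moment, stack $\zeta_2,\dots,\zeta_L$ into $\zeta$ and $\delta_2,\dots,\delta_L$ into $\delta$. Given $(z,G)$, we have $\widehat g=(\delta^\top\zeta)\,T\zeta$ for a linear map $T$ with

$$\|T\|^2\le m\|x_L\|^2+\sum_{l<L}\|\widehat A_{l+1}\|^2\|x_l\|^2 .$$

The Gaussian fourth-moment identity gives

$$\mathbb E_\zeta\|\widehat g\|^2=\|\delta\|^2\|T\|^2+2\|T\delta\|^2\le3\|\delta\|^2\|T\|^2 .$$

Since $M_l$ has rank at most $k$,

$$\|\widehat A_l\|\le\sqrt k\,\|M_l\|_{\rm op}+R+1+\tau\|G_l\|_{\rm op}.$$

The claim follows from (16) and the moment bounds of Appendix D. □

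### E.3 Proof of Theorem 3

**One block.** Condition on the start of a block with $\|\Delta^j\|\le R$. Every $w_i$ is within distance $\rho$ of $\Delta^j$, so Lemma 2 applies. Since $t_i$ is uniform, the fundamental theorem of calculus gives

$$\mathbb E[H(\Delta^{j+1})-H(\Delta^j)]=\mathbb E\sum_{i=1}^K\langle g_i,u_i\rangle .$$

Let $\|u\|\le\rho/K$. Projection is nonexpansive, so $\|u_{i+1}-u\|^2\le\|u_i-\eta g_i-u\|^2$. Expanding and summing yields

$$\sum_i\langle g_i,u_i-u\rangle\le\frac{\rho^2}{2\eta K^2}+\frac\eta2\sum_i\|g_i\|^2 .$$

This holds pathwise, so we may take $u$ of norm $\rho/K$ opposite to $\sum_ig_i$. Then

$$\mathbb E\sum_i\langle g_i,u_i\rangle\le\frac\rho K\Big(\sqrt{VK}-\mathbb E\Big\|\sum_ig_i\Big\|\Big).$$

The martingale sum $\sum_i(g_i-\nabla H(w_i))$ has second moment at most $VK$. Also, $\|\sum_i\nabla H(w_i)\|\ge K\,\mathcal G_\rho(\Delta^j)$. Since $\sqrt{V/K}\le\nu_0$,

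$$\mathbb E[H(\Delta^{j+1})-H(\Delta^j)]\le2\rho\nu_0-\rho\,\mathcal G_\rho(\Delta^j). \tag{19}$$

**Summing over blocks.** Let $N\le J$ be the number of completed blocks and $\Delta^N$ the final iterate. Since $H(0)\le1$ and $\rho\nu_0J\le2$, summing (19) gives

$$\mathbb E\,H(\Delta^N)+\rho\,\mathbb E\sum_{j<N}\mathcal G_\rho(\Delta^j)\le5 .$$

An early stop forces $H(\Delta^N)\ge\kappa R^2/2=50$, so it has probability at most $0.1$. By Markov's inequality, the probability of finishing and returning a point with $\mathcal G_\rho>\nu$ is at most $5/(\rho J\nu)\le0.1$. The algorithm uses at most $3JK$ passes after calibration, which proves (11).

**Transfer.** Now remove the conditioning. After calibration, the algorithm never accesses $\theta$. Include all its later randomness in the transcript as side randomness. This leaves $M$ and $\Pi$ unchanged and makes the output $\Delta$ a function of $\mathcal T$, with $\|\Delta\|\le R$.

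Take $\theta^*$ from Theorem 1. The function $b$ is convex, so (16) gives

$$|F(\theta+\Delta)-F(\theta^*+\Delta)|\le\sqrt L\,\tilde b^{\,L-1}\|\theta-\theta^*\| .$$

The expectation of the right side is at most $C\varepsilon$. Given $\mathcal T$, the variable $F(\theta^*+\Delta)$ has mean $\bar F(\Delta)$. The Gaussian Poincaré inequality, $\operatorname{Var}\Phi(G)\le\mathbb E\|\nabla\Phi(G)\|^2$, gives

$$\mathbb E|F(\theta^*+\Delta)-\bar F(\Delta)|^2\le\tau^2\,\mathbb E\|\nabla F(\theta^*+\Delta)\|^2\le C\tau^2 .$$

These two bounds prove (12). □

## F Lower Bounds and Other Optimizers

### F.1 Proof of Proposition 2

*(i)* Take one layer $w\in\mathbb R^{2k}$ and independent uniform signs $c_1,\dots,c_{2k}$. An example is a uniformly chosen basis vector $e_j$, with loss $-c_jw_j$. The stationary point is $w=c/(2k\lambda)$, and $\sigma^2\le1$. Calibration leaves at least $k$ signs unseen. Every reconstruction therefore has mean squared error at least $k/(2k\lambda)^2\ge\varepsilon^2/4$.

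*(ii)* Let $S$ be the logistic sigmoid. Take $\phi(t)=t$, the single scalar input $1$, pretraining loss $1-S(y_2)$, and $\lambda=S'(1)$. For a uniformly random unit vector $v\in\mathbb R^n$, the weights $W_1=v$ and $W_2=v^\top$ are exactly stationary. Here $\sigma=0$, and one pass gives $M=\theta$.

With downstream loss $S(y_2)$ and $\Delta=(p,q)$,

$$H(p,q)=S(y)+\tfrac12\|\Delta\|^2,\qquad y=1+v^\top(p+q)+p^\top q,$$

$$\nabla H=S'(y)\,(v+q,\ v+p)+(p,q).$$

Set $c_0=S'(3)$ and $\rho=\nu=c_0/6<0.01$. Suppose $\Delta$ is $(\rho,\nu)$-stationary. Since $S'\le1/4$,

$$\|\Delta\|\le\nu+\rho+\tfrac14\big(\sqrt2+\|\Delta\|+\rho\big),$$

so $\|\Delta\|+\rho<1$. Throughout the $\rho$-ball around $\Delta$ we then have $|y|<3$ and $S'(y)\ge c_0$.

Let $Q$ project onto $\operatorname{span}(p,q)^\perp$. Apply $Q$ to the first block of any convex combination of gradients from this ball. The result has norm at least $c_0\|Qv\|-2\rho$, so $\|Qv\|\le1/2$. A successful method thus outputs two vectors whose span captures at least $3/4$ of $\|v\|^2$.

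Each query is determined by at most two linear measurements of $v$. Orthonormalize, in order, the measurement directions from $N$ queries and then the output vectors $p,q$. Each direction is determined by the preceding measurements and independent randomness. By rotation invariance, the coordinates of $v$ in this adaptive basis have the same law as in a fixed basis. The expected captured mass is at most $(2N+2)/n$. Success with probability $1/2$ requires $(2N+2)/n\ge3/8$. □

### F.2 Proof of Proposition 3

The law $\gamma$ is that of $\sqrt{1-\omega^2}\,\theta_{\rm init}+\omega\tau G_0$. Joint convexity of relative entropy gives

$$\mathrm{KL}\big(\operatorname{law}(\theta^\omega)\,\|\,\gamma\big)\le\frac{R^2}{2\omega^2\tau^2}.$$

By the chain rule, the same bound holds for $\mathbb E\,\mathrm{KL}(\mu_{\mathcal T}\|\gamma_{\mathcal T})$. As in Appendix C, inequality (13) produces $\theta^*=M+\tau\Pi G$ with $G$ independent of $\mathcal T$. The difference $E=\theta^\omega-\theta^*$ satisfies

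$$\mathbb E\|E\|^2\le R^2/\omega^2,\qquad E_lP_l=0 .$$

All moments of $b(\theta)$, $b(\theta^\omega)$, and $b(\theta^*)$ are bounded independently of $n$.

Let $x_l$ be the activations of $\theta^\omega$ on the fresh input $x$. Replace its layers by those of $\theta^*$, from the last to the first. The output changes by at most $b(\theta^*)^L\sum_l\|E_lx_l\|$. Put $\bar\Sigma_l=\mathbb E_x\,x_lx_l^\top$. Since $E_l\Sigma_l=0$,

$$\mathbb E_x\|E_lx_l\|^2=\operatorname{tr}\big(E_l(\bar\Sigma_l-\Sigma_l/k)E_l^\top\big)\le\|E_l\|^2\,\|\bar\Sigma_l-\Sigma_l/k\| .$$

The calibration inputs are independent of $\theta^\omega$, so (16) gives $\mathbb E\|\bar\Sigma_l-\Sigma_l/k\|^2\le C/k$. Hölder's inequality with exponents $4,2,4$ now yields

$$\mathbb E\|y_L(\theta^\omega;x)-y_L(\theta^*;x)\|\le Ck^{-1/4}/\omega .$$

Each layer of $\theta-\theta^\omega$ has operator norm at most $\omega\big(b(\theta)+\tau\|G_{0,l}\|_{\rm op}\big)$. The same layerwise replacement therefore gives $\mathbb E\|y_L(\theta;x)-y_L(\theta^\omega;x)\|\le C\omega$.

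Finally, $\theta^*$ and $M+\tau\Pi G'$ have the same Gaussian law given $\mathcal T$. The Poincaré inequality, applied to each of the $m$ outputs, bounds their expected output distance by $C\tau\sqrt m$. Adding the three bounds with $\omega=k^{-1/8}$ completes the proof. □
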